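\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defin}{Definition}[section]
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}

\title{A stochastic 3/2 theorem: the sharp stability condition for a class of
scalar non-autonomous delay differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a scalar It\^o equation with bounded discrete and distributed delays,
non-random time varying coefficients and a nonlinearity of order higher than
one. The linear part is subject to three bounds: on the distribution of the
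negative feedback over the delays, on the terms of arbitrary sign, and on the
noise intensity. A number $\Gamma$ is computed from these bounds by means of
deterministic test equations. If $\Gamma<1$, then the linear part is mean square
stable, exponentially so if the total feedback has a positive lower mean, and
the nonlinear equation is stable in probability. If $\Gamma>1$, then some linear
equation with the same bounds, several constant delays and periodic coefficients
has almost surely unbounded solutions. For the equation
$dx(t)+a(t)x(t-h(t))dt+\sigma(t)x(t-\tau(t))dw(t)=0$ with $\sigma^2(t)\le qa(t)$
and $\int_{t-h(t)}^ta(s)ds\le H$, where $q>0$ and $H\ge1$, one has
$\Gamma=(H-\frac12)^2+q(H+\frac13)$. This gives a sharp stochastic form of the
3/2 theorem of Myshkis.
\end{abstract}

\section{Introduction}

The basic stability result for non-autonomous delay equations is the 3/2 theorem
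\cite{My,Yorke,Yon,StBr}. It says that the equation $\dot x(t)+a(t)x(t-h(t))=0$,
$a(t)\ge0$, is stable if $\int_{t-h(t)}^ta(s)ds\le H<3/2$, and that $3/2$ cannot
be increased. For several delays sharp deterministic results are due to Krisztin
\cite{Kr} and to Malygina and Chudinov \cite{MaCh}. For stochastic equations with
delay in the drift, exact mean square criteria are available when the
coefficients are constant \cite{AMR,Sh13}; see \cite{ApTa} for a recent account
and for systems with delay in the diffusion. With time varying coefficients,
sufficient conditions have been derived from Lyapunov functionals \cite{Sh13},
fixed point theorems \cite{Luo} and the $W$-transform \cite{KaPo}. In particular,
Shaikhet \cite{Sh18} obtained a whole family of mutually complementary
conditions, and observed that together they do not fill the stability region.
We know of no result that says where the boundary lies for a non-autonomous
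stochastic equation without a dominating non-delay term.

This paper finds that boundary. The simplest case is the equation
\begin{equation}\label{1.0}
\begin{gathered}
dx(t)+a(t)x(t-h(t))dt+\sigma(t)x(t-\tau(t))dw(t)=0,\\
\int_{t-h(t)}^ta(s)ds\le H,\qquad \sigma^2(t)\le qa(t),\qquad q>0,
\end{gathered}
\end{equation}
with bounded non-random coefficients and delays. For $H\ge1$ every such equation
is stable in mean square and in probability if
\begin{equation}\label{1.00}
\Bigl(H-\frac12\Bigr)^2+q\Bigl(H+\frac13\Bigr)<1.
\end{equation}
If the left-hand side exceeds $1$, then some equation \eqref{1.0} is stable in
neither sense. For comparison, with constant coefficients the conditions of
\cite{Sh18} require $2H+q<2$.

The general equation to be studied is
\begin{equation}\label{1.1}
\begin{aligned}
dx(t)&+\Bigl(a_0(t)x(t)+\int_{(0,h]}x(t-\theta)A(t,d\theta)
+\int_{[0,h]}x(t-\theta)B(t,d\theta)+g(t,x_t)\Bigr)dt\\
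&+\int_{[0,h]}x(t-\theta)\Sigma(t,d\theta)\,dw(t)=0,\qquad
x(s)=\phi(s),\quad s\in[-h,0].
\end{aligned}
\end{equation}
Here $w$ is a Wiener process with respect to a filtration $(\mathfrak F_t)$,
$x_t(s)=x(t+s)$, $A(t,\cdot)$ is a nonnegative measure, and $B(t,\cdot)$,
$\Sigma(t,\cdot)$ are signed measures with total variations $|B|(t)$,
$|\Sigma|(t)$. The function $a_0$ may have either sign. All these coefficients
are non-random, Borel and bounded in $t$. The initial function is continuous and
$\mathfrak F_0$-measurable, and $\E\|\phi\|_0^2<\infty$, where
$\|\phi\|_0=\sup_s|\phi(s)|$. We write $\|\xi\|_2=(\E\xi^2)^{1/2}$ and
$\|\phi\|=\sup_s\|\phi(s)\|_2$. Put
\[
S(t)=a_0(t)+A(t,(0,h]),\qquad \Lambda(t)=\int_0^{\max\{t,0\}}S(s)ds,\qquad
h_*=h\sup_{t\ge0}S(t).
\]
We call $S$ the total feedback, and $\Lambda$ serves as the intrinsic time. The
functional $g$ is Borel, locally Lipschitz in the second argument uniformly on
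bounded time intervals, and
\begin{equation}\label{1.2}
|g(t,\varphi)|\le S(t)\int_{-h}^0|\varphi(s)|^\alpha dG(s),\qquad \alpha>1,\qquad
G_0=\int_{-h}^0dG(s)<\infty,
\end{equation}
with a nondecreasing $G$. If $\inf S>0$, this is the assumption made in
\cite{Sh18}.

\begin{defin}
Let $N\ge0$ be a bounded nonincreasing function on $[0,\infty)$ that vanishes for
large arguments, and let $0\le\beta<1$, $q>0$. Equation \eqref{1.1} belongs to the
class $\mathcal C(N,\beta,q)$ if for all $t\ge0$ and $\theta\in[0,h]$
\begin{equation}\label{1.3}
\begin{gathered}
S(t)\ge0,\qquad A(t,(\theta,h])\le S(t)\,N\bigl(\Lambda(t)-\Lambda(t-\theta)\bigr),\\
|B|(t)\le\beta S(t),\qquad |\Sigma|(t)^2\le qS(t).
\end{gathered}
\end{equation}
\end{defin}

So $N(u)$ bounds the relative amount of negative feedback that is delayed by more
than $u$ units of intrinsic time. Equation \eqref{1.0} corresponds to
$N=\mathbf 1_{[0,H]}$, $\beta=0$. The delays in $B$ and $\Sigma$ are finite but
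otherwise unrestricted, since $h$ is not a parameter of the class.

\begin{defin}
The zero solution of \eqref{1.1} is
\begin{itemize}
\item[--] mean square stable if $\sup_{t\ge0}\E x^2(t)\to0$ as $\|\phi\|\to0$;
\item[--] exponentially mean square stable if
$\E x^2(t)\le Ce^{-\lambda t}\|\phi\|^2$ with some constants $C,\lambda>0$;
\item[--] stable in probability if, given $\varepsilon_1,\varepsilon_2>0$, one can
find $\delta>0$ for which $\|\phi\|_0<\delta$ a.s.\ implies
$\Prob\{\sup_{t\ge0}|x(t)|>\varepsilon_1\}<\varepsilon_2$.
\end{itemize}
\end{defin}

In Section 2 we define a number $\Gamma=\Gamma(N,\beta,q)$. Theorems \ref{T2.1} and
\ref{T3.1} give stability of the whole class if $\Gamma<1$. Theorem \ref{T4.1}
gives an almost surely unstable member of the class if $\Gamma>1$. Hence mean
square stability and stability in probability of the class have the same
threshold, although for a single equation they usually differ. The condition is
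sharp for the class; an individual equation may well be stable when $\Gamma>1$.
The case $\Gamma=1$ is not classified here, apart from Example \ref{E5.1}.

Several ingredients are known. The use of an autonomous test equation goes back
to \cite{My,MaCh}, and coefficients that are switched on and off appear in the
classical counterexamples to the 3/2 theorem. The reduction of mean square
stability to the Cauchy function by the It\^o isometry is also standard
\cite{AMR,KaPo}. The deterministic proofs, however, bound the maximum of a
solution between its zeros. The noise requires instead the exact bound for the
integral of the squared Cauchy function over its second argument. This bound
(Lemmas \ref{L2.2} and \ref{L2.3}) and the construction in Section 4 are the new
steps.

We recall the representation that will be used. Put
$m(t,d\theta)=a_0(t)\delta_0(d\theta)+A(t,d\theta)+B(t,d\theta)$. For fixed $t$ the
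Cauchy function $X(t,\cdot)$ is the unique bounded solution of the Volterra
equation
\begin{equation}\label{1.4}
X(t,s)=1-\int_s^tX(t,v)\,m(v,[0,v-s])\,dv,\qquad 0\le s\le t.
\end{equation}

\begin{lemma}\label{L1.1}
Let $\Phi$ be a continuous semimartingale, $z=\phi$ on $[-h,0]$ and
$dz(t)+\int z(t-\theta)m(t,d\theta)\,dt=d\Phi(t)$. Then for each $t\ge0$, a.s.,
\[
z(t)=\phi(0)-\int_0^tX(t,s)\int\phi(\min\{s-\theta,0\})\,m(s,d\theta)\,ds
+\int_0^tX(t,s)\,d\Phi(s).
\]
\end{lemma}

\begin{proof}
Subtracting $\phi(\min\{t,0\})$ from $z(t)$ reduces the claim to the case $\phi=0$.
In that case $\int z(v-\theta)m(v,d\theta)=\int_0^vm(v,[0,v-s])dz(s)$. The
stochastic Fubini theorem and \eqref{1.4} give
\[
\int_0^tX(t,s)d\Phi(s)=\int_0^t\Bigl(X(t,s)+\int_s^tX(t,v)m(v,[0,v-s])dv\Bigr)dz(s)
=z(t).\qedhere
\]
\end{proof}

\section{Exponential mean square stability of the linear equation}

For $\gamma\ge1$ let $r_\gamma$ be the continuous solution of the test equation
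\begin{equation}\label{2.1}
r_\gamma(s)=\min\{1+\beta R_\gamma(s),\gamma\}-R_\gamma(s)+\int_0^sN(s-u)r_\gamma(u)du,
\qquad R_\gamma(s)=\int_0^sr_\gamma(u)du.
\end{equation}
This is a Volterra equation with a Lipschitz nonlinearity, so the solution exists
and is unique, and $r_\gamma(0)=1$. Let $T_\gamma\in(0,\infty]$ be its first zero. Put
\begin{equation}\label{2.2}
\begin{gathered}
M_\gamma=\int_0^{T_\gamma}r_\gamma(s)ds,\qquad J_\gamma=\int_0^{T_\gamma}r_\gamma^2(s)ds,\qquad
\mu_\gamma=1+(1+\beta)M_\gamma-2\gamma,\\
\mathcal G=\{\gamma\ge1:\ \gamma\le1+\beta M_\gamma\},\qquad
\Gamma=\sup_{\gamma\in\mathcal G}\bigl(\mu_\gamma^2+qJ_\gamma\bigr).
\end{gathered}
\end{equation}
Infinite values are allowed, and $0\cdot\infty=0$. Always $1\in\mathcal G$. The
numbers $M=M_1$, $J=J_1$ depend on $N$ only. Without terms of arbitrary sign
$\mathcal G=\{1\}$, and therefore
\begin{equation}\label{2.3}
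\Gamma=(M-1)^2+qJ\qquad\text{if }\beta=0.
\end{equation}
If $M_\gamma<\infty$, then $\liminf_{s\uparrow T_\gamma}r_\gamma(s)=0$. For
$\gamma\in\mathcal G$ it follows from \eqref{2.1} that
\begin{equation}\label{2.4}
M_\gamma\ge\gamma,\qquad \mu_\gamma=(1+\beta M_\gamma-\gamma)+(M_\gamma-\gamma)\ge0,\qquad
\mu_1\ge\beta M.
\end{equation}

\begin{theorem}\label{T2.1}
Let \eqref{1.1} belong to $\mathcal C(N,\beta,q)$ and let $\Gamma<1$. There are
positive $C,\lambda,\varepsilon$, depending only on $N,\beta,q,h_*$, such that for
$g\equiv0$
\begin{equation}\label{2.5}
\|x(t)\|_2\le Ce^{-\lambda\Lambda(t)}\|\phi\|,\qquad t\ge0.
\end{equation}
So the zero solution of the linear equation is mean square stable, and it is
exponentially mean square stable if $\liminf_{t\to\infty}\Lambda(t)/t>0$.

Estimate \eqref{2.5} remains true if $g(t,x_t)$ is replaced by a progressively
measurable process $f(t)$, provided that $\|x(t)\|_2$ is locally bounded and
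\begin{equation}\label{2.6}
\|f(t)\|_2\le\varepsilon S(t)\sup_{t-h\le s\le t}\|x(s)\|_2.
\end{equation}
\end{theorem}

We need three lemmas. The first compares a positive function with $r_\gamma$. The
two functions are compared at equal values of their integrals, not at equal
times.

\begin{lemma}\label{L2.1}
Let $\gamma\ge1$, let $v$ be continuous on $[0,l]$ and positive on $(0,l)$, and put
$V(s)=\int_0^sv(u)du$. If
\begin{equation}\label{2.7}
v(s)\le\min\{1+\beta V(s),\gamma\}-V(s)+\int_0^sN(s-u)v(u)du,\qquad 0\le s\le l,
\end{equation}
then $V(l)\le M_\gamma$ and $\int_0^lv^2(s)ds\le J_\gamma$.
\end{lemma}

\begin{proof}
For $0<c<1$ the function $cv$ satisfies \eqref{2.7} with strict inequality. Since
$c$ can tend to $1$, we may assume that \eqref{2.7} is strict. Define $\hat v$ on
$[0,V(l)]$ and $\hat r$ on $[0,M_\gamma)$ by $\hat v(V(s))=v(s)$ and
$\hat r(R_\gamma(s))=r_\gamma(s)$. The change of variable $\eta=V(u)$ gives
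\[
\hat v(\xi)<\min\{1+\beta\xi,\gamma\}-\xi
+\int_0^\xi N\Bigl(\int_\eta^\xi\frac{d\zeta}{\hat v(\zeta)}\Bigr)d\eta,\qquad 0<\xi<V(l),
\]
and $\hat r$ satisfies the corresponding equality. Also $\hat v(0)<1=\hat r(0)$.

Suppose that $\hat v$ and $\hat r$ meet for the first time at a point
$\xi<\min\{V(l),M_\gamma\}$. Then $1/\hat v\ge1/\hat r$ on $(0,\xi]$. Since $N$ is
nonincreasing, the last inequality gives $\hat v(\xi)<\hat r(\xi)$, a
contradiction. Hence $\hat v<\hat r$ on $[0,\min\{V(l),M_\gamma\})$.

If $M_\gamma<V(l)$, then $\hat v(M_\gamma)\le\liminf_{\xi\uparrow M_\gamma}\hat r(\xi)=0$,
which contradicts the positivity of $v$. So $V(l)\le M_\gamma$, and
\[
\int_0^lv^2(s)ds=\int_0^{V(l)}\hat v(\xi)d\xi\le\int_0^{M_\gamma}\hat r(\xi)d\xi=J_\gamma.\qedhere
\]
\end{proof}

Suppose that $\Gamma<1$. Then $0\le\mu_\gamma<1$ on $\mathcal G$, and we put
\begin{equation}\label{2.8}
K_1=\frac{M}{1-\mu_1},\qquad K_2=\sup_{\gamma\in\mathcal G}\frac{J_\gamma}{1-\mu_\gamma^2}.
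\end{equation}
Since $qJ_\gamma\le\Gamma-\mu_\gamma^2\le\Gamma(1-\mu_\gamma^2)$, we have $qK_2\le\Gamma<1$.

\begin{lemma}\label{L2.2}
Let $\Gamma<1$. Let $k,c_+,c_-$ be nonnegative Borel functions on
$0\le u\le s\le l$ such that $k$ is nonincreasing in $s$, $c_\pm$ are nondecreasing
in $s$, $k(s,u)\le N(s-u)$ and $c_++c_-\le\beta$. Then the bounded solution of
\begin{equation}\label{2.9}
y(s)=1-\int_0^s\bigl[1-k(s,u)+c_+(s,u)-c_-(s,u)\bigr]y(u)du
\end{equation}
satisfies $\int_0^l|y(s)|^pds\le K_p$ for $p=1,2$.
\end{lemma}

\begin{proof}
\emph{Step 1: smoothing.} For $s>l$ put $k(s,u)=0$ and $c_\pm(s,u)=c_\pm(l,u)$.
Replace the three kernels by their averages over $[s,s+\epsilon]$ in the first
argument. The new kernels satisfy the hypotheses and are Lipschitz in $s$
uniformly in $u$. As $\epsilon\to0$ they converge to the original kernels boundedly
and almost everywhere. By Gronwall's inequality the solutions are uniformly
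bounded and converge in $L^1(0,l)$, hence in $L^2(0,l)$. So we may assume that the
kernels are Lipschitz in $s$. Then $y$ and all the functions defined in Step 2 are
Lipschitz.

\emph{Step 2: an auxiliary functional.} Let $y^\pm=\max\{\pm y,0\}$ and put
\begin{gather*}
P_\pm(s)=\int_0^sk(s,u)y^\pm(u)du,\qquad
F_\pm(s)=\int_0^s\bigl[c_\mp(s,u)y^+(u)+c_\pm(s,u)y^-(u)\bigr]du,\\
Q(s)=\beta\int_0^s|y(u)|du-F_+(s)-F_-(s),\qquad \Pi(s)=P_+(s)+P_-(s)+Q(s).
\end{gather*}
The functions $P_\pm$ and $Q$ are nonnegative, $F_\pm$ are nondecreasing, and
$\Pi(0)=0$. One may think of $\Pi$ as the amount of feedback that has been
generated but has not yet acted. Equation \eqref{2.9} reads
\begin{equation}\label{2.10}
y(s)=1-\int_0^sy(u)du+P_+(s)-P_-(s)+F_+(s)-F_-(s).
\end{equation}
For $s<s'$ the monotonicity of $k$ gives
\begin{equation}\label{2.11}
P_\pm(s')-P_\pm(s)\le\int_s^{s'}N(s'-u)y^\pm(u)du.
\end{equation}
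Consequently $\Pi'\le(N(0)+\beta)|y|$ a.e. In particular, $\Pi'\le0$ a.e.\ on the
set $\{y=0\}$.

\emph{Step 3: one interval of constant sign.} Let $s_0<s_1$ be the endpoints of a
connected component of $\{s\in[0,l]:y(s)\ne0\}$. Put $\Pi_0=\Pi(s_0)+|y(s_0)|$. Put
$\Pi_1=\Pi(s_1)$ if $y(s_1)=0$, and $\Pi_1=0$ otherwise; the latter can happen only
for $s_1=l$. We claim that
\begin{equation}\label{2.12}
\int_{s_0}^{s_1}|y(s)|^pds\le K_p\bigl(\Pi_0^p-\Pi_1^p\bigr),\qquad p=1,2.
\end{equation}
Assume that $y>0$ on $(s_0,s_1)$. The other case follows by changing the sign of
$y$ and interchanging the subscripts of $P_\pm$ and of $F_\pm$. Let $\Delta$ denote
the increment over $[s_0,s]$, and put
\[
V(s)=\int_{s_0}^sy(u)du,\qquad I(s)=y(s_0)-\Delta P_-+\Delta F_+,\qquad
\bar V=V(s_1),\qquad \bar I=I(s_1).
\]
By \eqref{2.11} $P_-$ is nonincreasing on $[s_0,s_1]$, so $I$ is nonnegative and
nondecreasing. Further, $-\Delta P_-\le P_-(s_0)$ and
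\[
\Delta F_+\le\Delta F_++\Delta F_-=\beta V(s)-\Delta Q\le\beta V(s)+Q(s_0).
\]
Hence
\begin{equation}\label{2.13}
I(s)\le\min\{\Pi_0+\beta V(s),\bar I\}.
\end{equation}
By \eqref{2.10},
\begin{equation}\label{2.14}
y(s)=I(s)-V(s)+\Delta P_+-\Delta F_-,
\end{equation}
and then \eqref{2.11}, \eqref{2.13} give
\begin{equation}\label{2.15}
y(s)\le\min\{\Pi_0+\beta V(s),\bar I\}-V(s)+\int_{s_0}^sN(s-u)y(u)du.
\end{equation}
Both $\Pi_0$ and $\bar I$ are positive, because otherwise \eqref{2.15} and
Gronwall's inequality would force $y=0$ on $[s_0,s_1]$. If $y(s_1)=0$, then at
$s=s_1$ we have $\Delta P_+-\Delta F_-=\bar V-\bar I$ by \eqref{2.14}, and
$\Delta P_--\Delta F_+=y(s_0)-\bar I$ by the definition of $I$. Adding these
equalities we obtain the identity
\begin{equation}\label{2.16}
\Pi_1=\Pi_0+(1+\beta)\bar V-2\bar I\qquad\text{if } y(s_1)=0.
\end{equation}

By \eqref{2.15}, Lemma \ref{L2.1} applies to $y(s_0+\cdot)/\bar I$ with $\gamma=1$.
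It yields
\begin{equation}\label{2.17}
\bar V\le M\bar I,\qquad \int_{s_0}^{s_1}y^2(s)ds\le J\bar I^2.
\end{equation}
It follows that
\begin{equation}\label{2.18}
\Pi_1\le\Pi_0-(1-\mu_1)\bar I.
\end{equation}
Indeed, for $y(s_1)=0$ this is a consequence of \eqref{2.16}. Otherwise $\Pi_1=0$,
and $\bar I\le\Pi_0+\beta M\bar I\le\Pi_0+\mu_1\bar I$ by \eqref{2.13}, \eqref{2.17}
and \eqref{2.4}. Inequalities \eqref{2.17}, \eqref{2.18} prove \eqref{2.12} for $p=1$.

Let $p=2$. If $\bar I\le\Pi_0$, then \eqref{2.18} gives
\[
\Pi_0^2-\Pi_1^2\ge(1-\mu_1)\bar I\bigl(2\Pi_0-(1-\mu_1)\bar I\bigr)\ge(1-\mu_1^2)\bar I^2,
\]
and \eqref{2.12} follows from \eqref{2.17}. If $\bar I>\Pi_0$, apply Lemma \ref{L2.1}
to $y(s_0+\cdot)/\Pi_0$ with $\gamma=\bar I/\Pi_0$. We get
\[
\bar V\le M_\gamma\Pi_0,\qquad \int_{s_0}^{s_1}y^2(s)ds\le J_\gamma\Pi_0^2.
\]
By \eqref{2.13}, $\gamma\le1+\beta M_\gamma$, that is, $\gamma\in\mathcal G$. Moreover
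$\Pi_1\le\mu_\gamma\Pi_0$: for $y(s_1)=0$ by \eqref{2.16}, and otherwise by
\eqref{2.4}. So $\Pi_0^2-\Pi_1^2\ge(1-\mu_\gamma^2)\Pi_0^2$, and \eqref{2.12} holds again.

\emph{Step 4: summation.} For the component containing $0$ we have $\Pi_0=1$. If $y$
has no zeros, \eqref{2.12} is the assertion. Otherwise let $s'$ and $s''$ be the
first and the last zero. Split $[s',s'']$ into the set $\{y=0\}$, on which
$(\Pi^p)'\le0$ a.e., and countably many intervals, on which \eqref{2.12} holds.
As $\Pi^p$ is absolutely continuous,
\[
\int_{s'}^{s''}|y|^pds\le K_p\bigl(\Pi^p(s')-\Pi^p(s'')\bigr).
\]
By \eqref{2.12} the integrals over $[0,s']$ and $[s'',l]$ do not exceed
$K_p(1-\Pi^p(s'))$ and $K_p\Pi^p(s'')$. The three bounds add up to $K_p$.
\end{proof}

\begin{lemma}\label{L2.3}
If \eqref{1.1} belongs to $\mathcal C(N,\beta,q)$ and $\Gamma<1$, then
\[
\int_0^t|X(t,s)|^pS(s)ds\le K_p,\qquad p=1,2,\quad t\ge0.
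\]
\end{lemma}

\begin{proof}
Fix $t$ and put $l=\Lambda(t)$. For $u\in[0,l]$ let $\chi(u)$ be the smallest
$v\in[0,t]$ with $\Lambda(t)-\Lambda(v)=u$. The function $\chi$ is decreasing. For
each $s$ it carries the Lebesgue measure on $[0,s]$ to the measure $S(v)dv$ on
$[\chi(s),t]$. In particular, $S(\chi(u))>0$ for almost all $u$. For such $u$ put
$v=\chi(u)$ and
\[
k(s,u)=\frac{A(v,(v-\chi(s),h])}{S(v)},\qquad
c_\pm(s,u)=\frac{B^\pm(v,[0,v-\chi(s)])}{S(v)},\qquad u\le s\le l,
\]
where $B=B^+-B^-$ is the Jordan decomposition. For the remaining $u$ put
$k=c_\pm=0$. Since $\Lambda(v)-\Lambda(\chi(s))=s-u$, conditions \eqref{1.3} imply
the hypotheses of Lemma \ref{L2.2}. They also imply that $m(v,\cdot)=0$ whenever
$S(v)=0$. Finally,
\[
m(v,[0,\theta])=S(v)-A(v,(\theta,h])+B(v,[0,\theta]).
\]
So \eqref{1.4} becomes \eqref{2.9} for $y(s)=X(t,\chi(s))$, and the integral in
question equals $\int_0^l|y(s)|^pds$.
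\end{proof}

\begin{proof}[Proof of Theorem \ref{T2.1}]
It suffices to consider the equation with $f$. Put $z(t)=e^{\lambda\Lambda(t)}x(t)$
and $U(t)=\sup_{-h\le s\le t}\|z(s)\|_2<\infty$. By \eqref{1.3} the total variation of
$m(t,\cdot)$ is at most $c_0S(t)$, where $c_0=1+2N(0)+\beta$. For $\theta\in[0,h]$
the quantity $e^{\lambda\Lambda(t)}x(t-\theta)$ equals $z(t-\theta)$ times a non-random
factor from $[1,e^{\lambda h_*}]$. Therefore
\[
dz(t)+\int z(t-\theta)m(t,d\theta)\,dt=f_1(t)dt+f_2(t)dw(t),
\]
where, by Minkowski's inequality,
\begin{gather*}
\|f_1(t)\|_2\le c_1S(t)U(t),\qquad c_1=\lambda+c_0(e^{\lambda h_*}-1)+\varepsilon e^{\lambda h_*},\\
\|f_2(t)\|_2^2\le qe^{2\lambda h_*}S(t)U^2(t).
\end{gather*}
Lemmas \ref{L1.1}, \ref{L2.3} and the It\^o isometry give
\[
\|z(t)\|_2\le(1+c_0K_1)\|\phi\|+\bigl(c_1K_1+e^{\lambda h_*}\sqrt{qK_2}\bigr)U(t).
\]
Since $qK_2<1$, the coefficient of $U(t)$ is less than $1$ for small $\lambda$ and
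$\varepsilon$. Taking the supremum over time we obtain $U(t)\le C\|\phi\|$.
\end{proof}

For $\beta>0$ the family \eqref{2.1} can be avoided at the price of a condition
that is only sufficient.

\begin{corol}\label{C2.1}
If $\sqrt{(M-1)^2+qJ}+\beta M<1$, then $\Gamma<1$.
\end{corol}

\begin{proof}
On any $[0,l]$ with $l<T_\gamma$ the function $r_\gamma/\gamma$ satisfies \eqref{2.7}
with $1$ in place of $\gamma$. So $M_\gamma\le\gamma M$ and $J_\gamma\le\gamma^2J$. For
$\gamma\in\mathcal G$ this gives $\gamma\le\gamma_*=(1-\beta M)^{-1}$ and
$0\le\mu_\gamma\le1-\gamma(1-\mu_1)$. Hence $\Gamma$ does not exceed the maximum over
$[1,\gamma_*]$ of the convex function $(1-\gamma(1-\mu_1))^2+qJ\gamma^2$. This
function equals $1$ at $\gamma=0$ and equals $\gamma_*^2((M-1)^2+qJ)<1$ at
$\gamma=\gamma_*$. So the maximum is less than $1$.
\end{proof}

\section{Stability in probability of the nonlinear equation}

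The condition $\Gamma<1$ is not affected by a nonlinearity of order higher than
one. As in \cite{Sh18}, the reason is that near zero this term acts as a small
linear perturbation.

\begin{theorem}\label{T3.1}
Let \eqref{1.1} belong to $\mathcal C(N,\beta,q)$, let \eqref{1.2} hold and let
$\Gamma<1$. Then the zero solution is stable in probability. Moreover, for any
$\varepsilon_1,\varepsilon_2>0$ there is $\delta>0$ with the following property. If
$\|\phi\|_0<\delta$ a.s., then with probability greater than $1-\varepsilon_2$ the
solution exists for all $t\ge0$ and satisfies
$|x(t)|<\varepsilon_1e^{-\lambda\Lambda(t)/2}$, with $\lambda$ from Theorem \ref{T2.1}.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon_1^{\alpha-1}G_0\le\varepsilon$ and $\delta<\varepsilon_1$.
Let $t^*$ be the first time at which $|x(t)|=\varepsilon_1$. After $t^*$ continue $x$
as the solution of the equation with $g=0$. The resulting process is defined for
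all $t$ and solves \eqref{1.1} with $g(t,x_t)$ replaced by the bounded process
$f(t)=g(t,x_t)\mathbf 1_{\{t<t^*\}}$. Its second moment is thus locally bounded. By
\eqref{1.2},
\[
|f(t)|\le\varepsilon_1^{\alpha-1}S(t)\int_{-h}^0|x(t+s)|dG(s).
\]
So \eqref{2.6} holds, and hence so does \eqref{2.5}.

Let $D_j=\{t\ge0:j\le\Lambda(t)<j+1\}$, $j=0,1,\dots$ Each nonempty $D_j$ is an
interval on which the integral of $S$ is at most $1$. By \eqref{2.5} and
\eqref{1.3}, on $D_j$ the drift and the diffusion coefficient have $L^2$ norms at
most $C_1S(t)e^{-\lambda j}\delta$ and $C_1\sqrt{S(t)}e^{-\lambda j}\delta$. Minkowski's
and Doob's inequalities give $\E\sup_{t\in D_j}x^2(t)\le C_2e^{-2\lambda j}\delta^2$.
Multiplying by $e^{\lambda(j+1)}$ and summing over $j$, we obtain
\[
\E\sup_{t\ge0}e^{\lambda\Lambda(t)}x^2(t)\le C_3\delta^2.
\]
Choose $\delta$ so that $C_3\delta^2<\varepsilon_1^2\varepsilon_2$. Then with probability
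greater than $1-\varepsilon_2$ this supremum is less than $\varepsilon_1^2$. On that
event $t^*=\infty$, and $x$ is the solution of \eqref{1.1}.
\end{proof}

\begin{remark}
A given drift can be divided between $(a_0,A)$ and $B$ in many ways. Every
division that satisfies \eqref{1.3} gives its own condition $\Gamma<1$. So Theorems
\ref{T2.1} and \ref{T3.1} form a multi-condition in the sense of \cite{Sh18}. The
next section shows that each of its members is sharp for the corresponding class.
\end{remark}

\section{Sharpness of the stability condition}

Growth of the second moment does not imply instability in probability. To get
the latter at the same threshold, we arrange the coefficients so that the delayed
noise term averages over many weakly dependent values of the solution. The
resulting equation is of the type studied in \cite{Sh18}.

\begin{theorem}\label{T4.1}
If $\Gamma>1$, then the class $\mathcal C(N,\beta,q)$ contains a linear equation
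\begin{equation}\label{4.1}
dx(t)+\sum_{k=0}^na_k(t)x(t-h_k)dt+\sigma(t)x(t-1)dw(t)=0
\end{equation}
with constant delays $0=h_0<h_1<\dots<h_n<1$ and piecewise constant coefficients
of a common period $P$, for which
\[
\lim_{j\to\infty}\frac1j\ln|x(jP)|>0\quad\text{a.s.}
\]
for every nonzero constant initial function. Its zero solution is neither mean
square stable nor stable in probability.
\end{theorem}

We use Anderson's inequality \cite{An}: if $\xi$ is a centered Gaussian vector, $\eta$
is independent of $\xi$, and $\mathcal K$ is a convex set symmetric about the origin,
then $\Prob\{\xi+\eta\in\mathcal K\}\le\Prob\{\xi\in\mathcal K\}$. Below $\zeta$ and
$\zeta_i$ are standard normal variables.

\begin{proof}
\emph{Step 1: choice of parameters.} Take $\gamma\in\mathcal G$ with
$\mu_\gamma^2+qJ_\gamma>1$. For $0<T<T_\gamma$ put
\[
\rho=2\min\{1+\beta R_\gamma(T),\gamma\}-1-(1+\beta)R_\gamma(T),\qquad
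\tilde J=\int_0^Tr_\gamma^2(s)ds.
\]
Since $\beta<1$, the number $\rho$ strictly decreases from $1$ to $-\mu_\gamma$ as $T$
runs from $0$ to $T_\gamma$. We can therefore fix $T$ such that
\begin{equation}\label{4.2}
|\rho|<1,\qquad \kappa=\frac{q\tilde J}{1-\rho^2}>1.
\end{equation}
If $\mu_\gamma\le1$, take $T$ close to $T_\gamma$. Otherwise take $T$ for which $\rho$ is
slightly greater than $-1$.

Let $\vartheta$ be the first $s\in[0,T]$ with $1+\beta R_\gamma(s)=\gamma$, and
$\vartheta=T$ if there is none. On $[0,T]$ the function $r=r_\gamma$ solves the linear
equation
\begin{equation}\label{4.3}
r(s)=1-\int_0^s\bigl[1-N(s-u)-\beta\mathbf 1_{\{u<\vartheta\}}\bigr]r(u)du,
\end{equation}
and
\begin{equation}\label{4.4}
\rho=1-(1-\beta)\int_0^\vartheta r(s)ds-(1+\beta)\int_\vartheta^Tr(s)ds,\qquad
\tilde J=\int_0^Tr^2(s)ds.
\end{equation}
Keep $T$ and $\vartheta$ fixed, and replace $N$ in \eqref{4.3} by a step function
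\[
\tilde N=\sum_id_i\mathbf 1_{[0,u_i)}\le N,\qquad d_i>0,\quad u_i>0,
\]
with finitely many terms. If $\tilde N$ is close enough to $N$ in $L^1$, then
\eqref{4.2} is preserved, by Gronwall's inequality. From now on $r$, $\rho$,
$\tilde J$, $\kappa$ refer to $\tilde N$. Fix $D$ greater than $T$ and all $u_i$.

\emph{Step 2: rests and pulses.} A \emph{rest} is an interval on which all the
coefficients vanish. A \emph{pulse} of speed $\omega$ is an interval $[t_0,t_1)$ of
length $T/\omega$, preceded by a rest of length at least $D/\omega$, on which
\[
dx(t)+\omega\Bigl(\bigl(1-\tilde N(0)\bigr)x(t)+\sum_id_ix(t-u_i/\omega)+\beta e(t)\Bigr)dt
+\sqrt{q\omega}\,x(t-1)dw(t)=0.
\]
Here $e(t)=x(t-D/\omega)$ for $t<t_1-\vartheta/\omega$, and $e(t)=-x(t)$ afterwards. The
term $\omega\beta e(t)$ is assigned to $B$.

On a pulse $S(t)=\omega$ and $A(t,(\theta,h])=\omega\tilde N(\omega\theta)$. The last
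expression vanishes for $\omega\theta\ge D$, while
$\Lambda(t)-\Lambda(t-\theta)\le\omega\theta$ for $\omega\theta<D$. So any equation made of
rests and pulses satisfies \eqref{1.3}.

The process $x(t)-x(t_0)$ vanishes on the preceding rest, and $e(t)=x(t_0)$ on the
first part of the pulse. Apply Lemma \ref{L1.1} to $x(t)-x(t_0)$, treating all the
terms that contain $x(t_0)$, and the noise, as a forcing. Equation \eqref{1.4} is
then \eqref{4.3} with $\tilde N$, so that the Cauchy function is
$r(\omega(t_1-t))$. By \eqref{4.4},
\begin{equation}\label{4.5}
x(t_1)=\rho x(t_0)-\sqrt{q\omega}\int_{t_0}^{t_1}r(\omega(t_1-t))x(t-1)dw(t).
\end{equation}

\emph{Step 3: stages.} Fix $\delta\in(0,1/2)$ so small that $(1-\delta)T/\delta\ge D$
and $(1-\delta)\kappa>1$. Fix $\nu$ with $1<\nu<(1-\delta)\kappa$. The $j$th \emph{stage}
is the interval $[j-1,j]$ divided into $n_j+1$ equal cells, numbered
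$0,\dots,n_j$. Cell $0$ is a rest. Each of the other cells begins with a pulse
that occupies the fraction $\delta$ of the cell, and ends with a rest. The speed is
$\omega=T(n_j+1)/\delta$. By the choice of $\delta$ every pulse is preceded by a long
enough rest, and all the delays in the drift are less than $1$.

Let $x$ be the solution with the initial function $1$. For a bounded probability
density $\psi$ put $Z(\psi)=\int\psi(t)x^2(t)dt$. Let $\eta_i$ be the value of $x$ on the
rest of cell $i$ of stage $j$. On this stage $x(t-1)$ is
$\mathfrak F_{j-1}$-measurable. So by \eqref{4.5}
\begin{equation}\label{4.6}
\eta_0=x(j-1),\qquad \eta_i=\rho\eta_{i-1}+\sigma_i\zeta_i,\qquad
\sigma_i^2=q\tilde JZ(\psi_i),\qquad i=1,\dots,n_j.
\end{equation}
Here $\zeta_1,\dots,\zeta_{n_j}$ can be taken independent of each other and of
$\mathfrak F_{j-1}$. The functions $\psi_i$ are bounded probability densities on
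$[j-2,j-1]$, namely rescaled shifts of $r^2(T-\cdot)$. They depend on $n_j$ but not
on $n_1,\dots,n_{j-1}$.

Put $C_0=2^{1/4}(q\tilde J)^{-1/4}\E|\zeta|^{-1/2}$. We prove the following assertion by
induction on $j\ge0$.

\smallskip\noindent
\emph{For any $\epsilon>0$ and any finite family $\Psi$ of bounded probability
densities on $[j-1,j]$ one can choose $n_1,\dots,n_j$ so that}
\begin{equation}\label{4.7}
\Prob\{Z(\psi)<\nu^j\}\le\epsilon,\qquad \E Z(\psi)^{-1/4}\le C_0^j,\qquad \psi\in\Psi.
\end{equation}

For $j=0$ we have $Z(\psi)=1$. Let $j\ge1$, $n=n_j$, and let $p_i$ be the integral of
$\psi$ over the rest of cell $i$, $i=1,\dots,n$. Then $Z(\psi)\ge\sum p_i\eta_i^2$. As
$n\to\infty$ we have $\max p_i\to0$ and $\sum p_i\to1-\delta$, because the indicator of
the union of the rests tends weakly to the constant $1-\delta$. Consider the
Gaussian sequence
\[
\bar\eta_0=0,\qquad \bar\eta_i=\rho\bar\eta_{i-1}+\bar\sigma\zeta_i,\qquad
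\bar\sigma^2=q\tilde J\nu^{j-1}.
\]
It satisfies $\E\bar\eta_i^2=\kappa\nu^{j-1}(1-\rho^{2i})$ and
$0\le\operatorname{Cov}(\bar\eta_i^2,\bar\eta_k^2)\le2\kappa^2\nu^{2j-2}\rho^{2|i-k|}$. Hence
$\sum p_i\bar\eta_i^2$ converges in $L^2$ to $(1-\delta)\kappa\nu^{j-1}>\nu^j$. Fix $n$ so
large that for all $\psi\in\Psi$
\[
\sum p_i\ge\frac12,\qquad \Prob\Bigl\{\sum p_i\bar\eta_i^2<\nu^j\Bigr\}\le\frac\epsilon2.
\]
Now choose $n_1,\dots,n_{j-1}$ by the induction hypothesis, applied to the family
$\{\psi_1,\dots,\psi_n\}$ and to the number $\epsilon/(2n)$.

With probability at least $1-\epsilon/2$ all $\sigma_i\ge\bar\sigma$. On this event the
conditional law of $(\eta_i)$ given $\mathfrak F_{j-1}$ is the law of the sum of
$(\bar\eta_i)$ and an independent vector. By Anderson's inequality the conditional
probability of $\{\sum p_i\eta_i^2<\nu^j\}$ is then at most $\epsilon/2$. This proves the
first inequality in \eqref{4.7}.

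Anderson's inequality also gives
$\E(|\eta_i|^{-1/2}\mid\mathfrak F_{j-1})\le\sigma_i^{-1/2}\E|\zeta|^{-1/2}$. Apply
Jensen's inequality to the function $z^{-1/4}$ with the weights $p_i/\sum p_k$. We get
\[
\E Z(\psi)^{-1/4}\le2^{1/4}\max_i\E|\eta_i|^{-1/2}\le C_0\max_i\E Z(\psi_i)^{-1/4}\le C_0^j.
\]
The induction is finished.

\emph{Step 4: the periodic equation.} Choose an integer $L\ge1$ with
\begin{equation}\label{4.8}
L\ln\nu+\ln(q\tilde J)+2\E\ln|\zeta|>0.
\end{equation}
We use $L+1$ stages, with $n_{L+1}=1$. By \eqref{4.6} the variable $\eta=x(L+1)$ equals
$\rho x(L)+(q\tilde JZ(\psi))^{1/2}\zeta$, where $\psi$ is a fixed density on $[L-1,L]$
and $\zeta$ is independent of $\mathfrak F_L$. By Anderson's inequality
\[
2\E\ln|\eta|\ge\E\ln Z(\psi)+\ln(q\tilde J)+2\E\ln|\zeta|.
\]
Choose $n_1,\dots,n_L$ so that \eqref{4.7} holds for this $\psi$ and $j=L$. Since
$\ln z\ge-8z^{-1/8}$ for $z>0$, the Cauchy--Schwarz inequality gives
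\[
\E\ln Z(\psi)\ge(1-\epsilon)L\ln\nu-8\sqrt\epsilon\,C_0^{L/2}.
\]
In view of \eqref{4.8}, $\E\ln|\eta|>0$ if $\epsilon$ is small enough. This expectation is
finite because $\E\eta^2<\infty$.

Let $[L+1,L+2]$ be a rest, and extend the coefficients with the period $P=L+2$.
Only finitely many speeds occur, so the equation has the form \eqref{4.1}. At each
time $jP$ the segment $x_{jP}$ is a constant function. By linearity, for a constant
initial function $x(jP)=x(0)\eta^{(1)}\cdots\eta^{(j)}$, where the factors are
independent copies of $\eta$. The strong law of large numbers gives the assertion.
\end{proof}

\begin{remark}\label{R4.1}
The vanishing of $S$ on the rests is not essential. In the above example
$x(t)=\bar x(\Lambda(t))$ and $\int_0^t\sqrt{S(s)}\,dw(s)=\bar w(\Lambda(t))$, where $\bar w$
is a Wiener process. The process $\bar x$ solves an equation of the same class with
$S\equiv1$, the noise coefficient $\sqrt q$ and bounded periodic delays. The delay
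in the term with the coefficient $d_i$ does not exceed $u_i$. For $\beta=0$ all the
coefficients of this equation are constant.
\end{remark}

\section{Particular cases of the stability condition}

For $\beta=0$ one only has to solve one linear equation up to its first zero and
use \eqref{2.3}. A nonlinearity satisfying \eqref{1.2} may be added to each of the
equations below without losing stability in probability.

\begin{example}[One delay]\label{E5.1}
For Equation \eqref{1.0} we have $N=\mathbf 1_{[0,H]}$, and $r=r_1$ is the fundamental
solution of $\dot r(s)=-r(s-H)$:
\[
r(s)=\sum_{0\le j\le s/H}\frac{(-1)^j(s-jH)^j}{j!}.
\]
If $H\ge1$, then $r=1$ on $[0,H]$ and $r(s)=1+H-s$ on $[H,H+1]$. So $M=H+\frac12$,
$J=H+\frac13$, and $\Gamma<1$ is condition \eqref{1.00}. As $q\to0$ it turns into
$H<3/2$.

For $H\ge1$ condition \eqref{1.00} is necessary and sufficient for exponential mean
square stability of all equations \eqref{1.0} with $\liminf\Lambda(t)/t>0$, even if
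only constant delays are admitted. Indeed, take $h(t)=H$, $\tau(t)=H+1$,
$\sigma^2(t)=qa(t)$, and let $a(t)$ be alternately $1$ and $0$ on intervals of length
$H+1$. For a constant initial function a direct integration gives
\[
x(H+1)=x(0)\Bigl(\frac12-H-\sqrt q\Bigl(w(H+1)-\int_0^1w(s)ds\Bigr)\Bigr).
\]
So over each period the second moment is multiplied exactly by the left-hand side
of \eqref{1.00}.

If $2-\sqrt2\le H\le1$, then with $v=\sqrt{2H-1}$ the first zero is $2H+1-v$, and
\[
M=\frac23+H-\frac{H^2}2+\frac{v^3}3,\qquad
J=H+\frac{1-(1-H)^3}3+\frac{3-10v^2+15v^4-8v^5}{60}.
\]
If $H\le1/e$, then $r$ is positive \cite{GyLa}, $M=1$, and
$J=(1+\sin H)/(2\cos H)$ \cite{KuMe}. The condition becomes
$q<2\cos H/(1+\sin H)$, which is the exact criterion for constant coefficients and
delays \cite{AMR,Sh13}. So in this range time dependence does not reduce the
stability region at all. Table \ref{Tab1} compares the bounds for $q$.
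\end{example}

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline
$H$ & $1/e$ & $5/8$ & $1$ & $5/4$ & $3/2$\\
\hline
Constant coefficients, condition of \cite{Sh18} & 1.2642 & 0.7500 & -- & -- & --\\
All equations \eqref{1.0}, sharp bound & 1.3726 & 1.0212 & 0.5625 & 0.2763 & --\\
Constant coefficients and delays, sharp bound & 1.3726 & 1.0232 & 0.5868 & 0.3236 & 0.0708\\
\hline
\end{tabular}
\caption{Upper bounds for $q$ that ensure mean square stability of \eqref{1.0}.
A dash means that no positive $q$ is allowed.}\label{Tab1}
\end{table}

\begin{example}[Several variable delays]
Consider the equations
\begin{equation}\label{5.1}
dx(t)+\Bigl(a_0x(t)+\sum_{k=1}^na_kx(t-h_k(t))\Bigr)dt+\sigma x(t-\tau(t))dw(t)=0,
\qquad 0\le h_k(t)\le h_k,
\end{equation}
where $a_k>0$, $h_k>0$ for $k\ge1$, $S=\sum_{k=0}^na_k>0$, $\sigma\ne0$, and $\tau(t)$ is
bounded. Here $N=\sum_{k\ge1}(a_k/S)\mathbf 1_{[0,Sh_k]}$ and $q=\sigma^2/S$. Let $X_0$ be
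the fundamental solution of the deterministic equation with the constant delays
$h_k$, and let $T_0\le\infty$ be its first zero. Then $r_1(s)=X_0(s/S)$, and the
condition is
\begin{equation}\label{5.2}
\Bigl(S\int_0^{T_0}X_0(t)dt-1\Bigr)^2+\sigma^2\int_0^{T_0}X_0^2(t)dt<1.
\end{equation}
If the left-hand side exceeds $1$, then some equation \eqref{5.1} is unstable in
probability. This follows from Remark \ref{R4.1}, since one can take $\tilde N=N$
almost everywhere. Thus \eqref{5.2} extends to It\^o equations the test method of
\cite{MaCh}.

For instance, let $n=1$, $a_0=a\ne0$, $a_1=b$, and suppose that $d=e^{-ah_1}/b\le h_1$.
Then $T_0=h_1+d$, and \eqref{5.2} reads
\[
\Bigl(\frac ba-\frac{b(a+b)}{a^2}\bigl(1-e^{-ad}\bigr)\Bigr)^2
+\sigma^2\Bigl(\frac1{2a}-\frac{b^2d}{2a^2}+\frac{b^2(1-e^{-2ad})}{4a^3}\Bigr)<1.
\]
\end{example}

\begin{example}[Distributed delay]
Consider
\[
dx(t)+\int_0^{h_1}b(t,\theta)x(t-\theta)d\theta\,dt+\sigma(t)x(t-\tau(t))dw(t)=0,
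\]
where $b(t,\theta)\ge0$ is nonincreasing in $\theta$. Let
$S(t)=\int_0^{h_1}b(t,\theta)d\theta\le H/h_1$ and $\sigma^2(t)\le qS(t)$. Then
$\int_\theta^{h_1}b(t,u)du\le S(t)(1-\theta/h_1)$, so \eqref{1.3} holds with
$N(u)=\max\{1-u/H,0\}$. If $H\ge\pi^2/4$, then $r_1(s)=\cos(s/\sqrt H)$ up to its
first zero. Hence $M=\sqrt H$, $J=\pi\sqrt H/4$, and the sharp condition for the class
with this $N$ is
\[
\sqrt H+\frac{\pi q}4<2.
\]
For constant $b$ and $\sigma$ the condition of \cite{Sh18} is $H+q<2$.
\end{example}

\begin{example}[A term of arbitrary sign]
Add to the drift in \eqref{1.0} a term $c(t)x(t-\theta(t))$ with $|c(t)|\le\beta a(t)$ and
any bounded delay $\theta(t)$. The sharp condition is $\Gamma<1$ with $\Gamma$ from
\eqref{2.2}. For $H\ge1$ Corollary \ref{C2.1} gives the explicit sufficient condition
\[
\sqrt{\Bigl(H-\frac12\Bigr)^2+q\Bigl(H+\frac13\Bigr)}+\beta\Bigl(H+\frac12\Bigr)<1.
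\]
As $q\to0$ it becomes $H<(3-\beta)/(2+2\beta)$. This is a deterministic bound of the
type obtained by Tang and Zou \cite{TaZo} for competition systems.
\end{example}

\section{Conclusions}

For scalar It\^o equations with non-random coefficients that obey the bounds
\eqref{1.3}, the boundary of guaranteed stability is $\Gamma=1$. It is the same for
mean square stability of the linear part and for stability in probability of the
nonlinear equation. When there are no terms of arbitrary sign, it is determined
by two integrals of the fundamental solution of one autonomous equation, taken
up to its first zero.

Some questions remain open. Theorem \ref{T4.1} uses the freedom to choose the
delay in the noise term. For a prescribed short noise delay, for instance
$\tau=0$, the condition $\Gamma<1$ is sufficient but is not claimed to be necessary.
The proof of Theorem \ref{T2.1} uses a non-random Cauchy function, and so it does
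not cover coefficients or delays that depend on the solution or on $w$.

\end{document}
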